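# How much does Whittle's relaxation promise? Sharp bounds for squad systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the squad system of Glazebrook, Kirkbride and Ruiz-Hernandez, assets tire when deployed and recover when rested. For finite state spaces and the average reward criterion, we determine how far the optimal reward can fall below the value of Whittle's relaxation. If idling is allowed, the infimum of their ratio over all systems is an explicit algebraic number $\gamma=0.7871\ldots$. It is approached by four two-state assets competing for one place. If idling is forbidden and the assets are strictly indexable, the infimum is $2/3$. The lower bound $\gamma$ also holds for strictly indexable spinning plates, for which the best constant lies between $\gamma$ and $37/45$.

*Keywords:* Restless bandit; Lagrangian relaxation; finite-source queue; reversibility; worst-case analysis

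2020 Mathematics Subject Classification: Primary 90C40; Secondary 90B36; 60K25

## 1. Introduction

A coach who has $M$ places to fill at every moment faces a harder task than one who need only fill $M$ places on average. The second can field each player whenever he is fresh. The first will sometimes have too many fresh players and sometimes too few. This paper asks how much the difference can cost.

The first coach's problem is the *squad system* of Glazebrook *et al.* (2006), and the second is its relaxation in the sense of Whittle (1988). Glazebrook *et al.* solved the single-asset problems into which the relaxation decomposes, both for this model and for the companion *spinning plates problem*. They characterized strict indexability and derived index heuristics. Their analysis links the optimal reward $r^{\rm opt}$ to the relaxed value $\bar r$ by the inequality $r^{\rm opt}\le\bar r$. We obtain the best possible converse for the squad system.

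Much is known about such gaps in large systems. Weber and Weiss (1990), Verloop (2016), Gast *et al.* (2020), and Hong *et al.* (2023) give conditions under which the gap per asset vanishes as the system grows. Those results do not give a constant that is uniform over system sizes and transition rates. Uniform bounds exist for neighbouring models. Guha *et al.* (2010) secure half the relaxed value for their monotone bandits, and give instances in which only a fraction $1-\mathrm e^{-1}$ is attainable. For deterministically recharging arms, Papadigenopoulos *et al.* (2022) secure the fraction $1-\mathrm e^{-M}M^M/M!$, which is $0.632\ldots$ when $M=1$, using the correlation gap bound of Yan (2011). In both models a play resets the arm's clock, and neither contains the squad system.

Squad systems with two-state assets and idling include the classical finite-source, or machine repair, queue. Kameda (1984) described the achievable performance of such a queue when jobs differ in their mean service times, and Munagala and Shi (2008) showed that a greedy rule is a 1.51-approximation for pre-emptive machine replenishment. We know of no earlier determination of the worst-case relaxation gap, even for this queue.

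Define

$$\tau=\min_{a>0}\frac{(1+a)(1+3a+6a^2+6a^3)}{3a}=3.6979\ldots,\qquad \gamma=\frac{\tau}{1+\tau}=0.7871\ldots. \tag{1}$$

The minimizer is the positive root of $18a^4+24a^3+9a^2=1$. Our results are summarized below. All concern finite state spaces and average rewards, and each infimum is taken over the numbers of assets and places as well as over the assets themselves.

| Model | Condition on the assets | $\inf\, r^{\rm opt}/\bar r$ |
|---|---|---|
| Squad system without idling | strictly indexable | exactly $2/3$ |
| Squad system with idling | none | exactly $\gamma$ |
| Spinning plates | strictly indexable | between $\gamma$ and $37/45$ |

The second line is the main result. The lower bounds concern optimal policies, and we do not claim them for the index heuristic. The examples restrict every policy.

Section 2 presents the models and reduces the problem to the construction of certain set functions, from which the speeds of the assets have disappeared. The reduction combines balanced allocations from the theory of insensitive queues (Kelly (1979), Bonald and Proutière (2002)) with the device of making real arms follow simulated ones, used by Hong *et al.* (2023). Sections 3 and 4 treat the squad system without and with idling. Section 5 deals with spinning plates.

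## 2. The two families and their relaxation

There are $J$ assets and $M$ places, $1\le M<J$. Asset $j$ has states $0,1,\dots,K_j$, where $1\le K_j<\infty$. When active it falls from $x$ to $x-1$ at rate $\nu_j(x)$. When passive it rises from $x$ to $x+1$ at rate $\rho_j(x)$. Apart from $\nu_j(0)=\rho_j(K_j)=0$, all rates are positive. An action is a set of active assets. It has exactly $M$ members in a system *without idling* and at most $M$ in a system *with idling*.

**Definition 1.** A *squad asset* earns at rate $R_j(x)$ when active in state $x$ and nothing when passive, where $R_j$ is nonnegative and nondecreasing. A *plate* earns at rate $R_j(x)$ under both actions, where $R_j$ is nonnegative and nonincreasing.

We have reversed the order that Glazebrook *et al.* (2006) use for the states of a plate, so that both families have the same dynamics.

Write $Q_A$ for the generator and $r(\boldsymbol x,A)$ for the reward rate under action $A$. Call a probability measure $m$ on state–action pairs *balanced* if $\sum m(\boldsymbol x,A)\,Q_Ah(\boldsymbol x)=0$ for every function $h$. Each one-step move of an asset is possible under some action, so the decision process is communicating. By standard theory (Puterman (1994, Chapters 8 and 9)), $r^{\rm opt}$ is independent of the initial state, is attained by a stationary deterministic policy, and equals the largest mean of $r$ under a balanced measure. In particular, for any function $h$,

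$$r^{\rm opt}\le\max_{\boldsymbol x,A}\{r(\boldsymbol x,A)+Q_Ah(\boldsymbol x)\}. \tag{2}$$

Consider one asset and omit its suffix. For $0\le y\le K+1$, let policy $[y]$ activate it exactly in the states $x\ge y$. The proportion of active time under $[y]$ is

$$u(0)=1,\qquad u(y)=\frac{\rho(y-1)}{\nu(y)+\rho(y-1)}\quad(1\le y\le K),\qquad u(K+1)=0.$$

The reward rate is $g(y)=R(y)u(y)$ for a squad asset and $g(y)=R(y)u(y)+R(y-1)\{1-u(y)\}$ for a plate. Terms with a zero factor are omitted.

Under any balanced measure, the asset's flows from $y$ to $y-1$ and from $y-1$ to $y$ agree. Hence there is a probability vector $p$ on $\{0,\dots,K+1\}$ with

$$\mathrm P(\text{active in } y)=p(y)u(y),\qquad \mathrm P(\text{passive in } y-1)=p(y)\{1-u(y)\}. \tag{3}$$

The asset then has *load* $\bar u=\sum_y p(y)u(y)$ and reward rate $\bar g=\sum_y p(y)g(y)$.

**Definition 2.** The *relaxed value* $\bar r$ is the maximum of $\sum_j\bar g_j$ over probability vectors $p_1,\dots,p_J$, subject to $\sum_j\bar u_j=M$ without idling and to $\sum_j\bar u_j\le M$ with idling.

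By linear programming duality, $\bar r$ is the best bound obtainable from a Lagrangian subsidy for passivity. We shall use the following two properties of an asset:

$$g(x)u(y)\ge g(y)u(x),\qquad x>y, \tag{4}$$

$$g(x)\{1-u(y)\}\ge g(y)\{1-u(x)\},\qquad x<y. \tag{5}$$

Every squad asset satisfies (4), because $R$ is nondecreasing. Theorems 3 and 7 of Glazebrook *et al.* (2006) state, in the present notation, that an asset of either family is *strictly indexable* if and only if $u(y)$ is strictly decreasing and $\{g(y)-g(y+1)\}/\{u(y)-u(y+1)\}$ is strictly increasing in $y$. The points $(u(y),g(y))$ then lie on the graph of a nonnegative concave function on $[0,1]$. A strictly indexable asset therefore satisfies both (4) and (5).

**Definition 3.** A *schedule* consists of nonnegative functions $\Phi,\kappa_1,\dots,\kappa_J$ on the subsets $S$ of $\{1,\dots,J\}$ such that, for all $j$ and $S$,

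$$\kappa_j(S\cup\{j\})=\kappa_j(S\setminus\{j\}),\qquad \kappa_j(S)\le\Phi(S),\qquad \sum_{i\in S}\kappa_i(S)\le M\Phi(S).$$

It is *two-sided* if also $\sum_{i\notin S}\kappa_i(S)\le(J-M)\Phi(S)$ for all $S$.

One should think of $S$ as the set of assets that the relaxed solution would like to activate. The schedule runs the clock of asset $j$ at speed $\kappa_j(S)/\Phi(S)$.

**Lemma 1.** *Fix a schedule, and suppose that either*

(a) *idling is allowed and every asset satisfies (4), or*

(b) *idling is forbidden, the schedule is two-sided, and every asset satisfies (4) and (5).*

*For any probability vectors $p_1,\dots,p_J$, let $S$ contain each $j$ independently with probability $\bar u_j$. Then*

$$r^{\rm opt}\,\mathrm E\Phi(S)\ge\sum_j\bar g_j\,\mathrm E\kappa_j(S). \tag{6}$$

*Proof.* Since $\mathrm E\kappa_j(S)$ does not depend on $p_j$, both sides of (6) are affine in each $p_j$ separately. We may therefore take each $p_j$ to be a point mass at some $y_j$. We may also assume that $\mathrm E\Phi>0$. Put $\theta_j=\kappa_j/\Phi$ where $\Phi>0$, and $\bar\theta_j=\mathrm E\kappa_j/\mathrm E\Phi$.

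*An auxiliary chain.* Let $j$ depart from $S$ at rate $\theta_j(S)\nu_j(y_j)$ and arrive in $S$ at rate $\theta_j(S)\rho_j(y_j-1)$. If $y_j=0$ it stays in $S$, and if $y_j=K_j+1$ it stays outside. The first condition of Definition 3 gives detailed balance for the law $\Phi(S)\mathrm P(S)/\mathrm E\Phi$. Under this law, $\theta_j\mathbf 1(j\in S)$ has mean $u_j(y_j)\bar\theta_j$.

*The actions.* In case (a) put $\alpha_j(S)=\theta_j(S)\mathbf 1(j\in S)$. In case (b) choose $\alpha(S)\in[0,1]^J$ with sum $M$ such that

$$\alpha_j\ge\theta_j\quad(j\in S),\qquad 1-\alpha_j\ge\theta_j\quad(j\notin S). \tag{7}$$

This is possible because (7) permits every sum between $\sum_{j\in S}\theta_j\le M$ and $J-\sum_{j\notin S}\theta_j\ge M$. In both cases (7) holds, and $\alpha(S)$ is the mean of the indicator vector of a random admissible action.

*The coupling.* Let the state $X_j$ fall at rate $\alpha_j\nu_j(X_j)$ and rise at rate $(1-\alpha_j)\rho_j(X_j)$. By (7) we can arrange that a departure of $j$ while $X_j=y_j$ always coincides with a fall of $X_j$, and that an arrival of $j$ while $X_j=y_j-1$ always coincides with a rise. No other transitions coincide.

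Start with $X_j=K_j$ for all $j$ and with $S$ stationary, and take the limiting law of the finite chain $(\boldsymbol X,S)$. Together with the random action, it defines a balanced measure. Fix an asset, omit its suffix from its parameters, and let $\hat p$ be its vector in (3) under this measure. It suffices to prove that

$$\sum_x\hat p(x)g(x)\ge g(y)\bar\theta. \tag{8}$$

If $y=K+1$ then $g(y)=\min_x g(x)$ in both families, and (8) is clear.

Next suppose that $y=0$, or that we are in case (a) with $1\le y\le K$. The asset is then active only in states $x\ge y$, since in the latter case every transition preserves the inequality $X\ge y-1+\mathbf 1(j\in S)$. Its load is at least $u(y)\bar\theta$, so (3) and (4) give (8).

There remains case (b) with $1\le y\le K$. Put $c=\nu(y)u(y)=\rho(y-1)\{1-u(y)\}$. Departures of $j$ have stationary rate $c\bar\theta$. By (7), those that occur while $X>y$ have rate at most $\nu(y)\sum_{x>y}\hat p(x)u(x)$.

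A departure while $X<y$ is an exit from the set $\{X<y,\ j\in S\}$. This set is entered only by a fall from $y$ without a departure, or by an arrival while $X<y-1$. A departure while $X=y$ is itself a fall from $y$. Thus the rate of departures while $X\le y$ is at most the rate of all falls from $y$ plus the rate of arrivals while $X<y-1$. By (3) and (7), this is at most

$$c\hat p(y)+\rho(y-1)\sum_{x<y}\hat p(x)\{1-u(x)\}.$$

Adding the two bounds and dividing by $c$, we obtain

$$\bar\theta\le\hat p(y)+\sum_{x>y}\hat p(x)\frac{u(x)}{u(y)}+\sum_{x<y}\hat p(x)\frac{1-u(x)}{1-u(y)}.$$

Multiply by $g(y)$ and apply (4) and (5) to get (8). ∎

## 3. The squad system without idling: a loss of at most one third

Let $B$ be binomial with parameters $J$ and $M/J$, and write $b(J,M)=\mathrm P(B=M)$.

**Theorem 1.** *Every squad system without idling whose assets are strictly indexable satisfies*

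$$r^{\rm opt}\ge\frac{\bar r}{1+b(J,M)}\ge\frac23\,\bar r.$$

*Proof.* Take an optimal relaxed solution and write $N=|S|$, so that $\mathrm EN=M$. The functions $\kappa_j\equiv1$ and

$$\Phi=\max\Big\{\frac NM,\frac{J-N}{J-M}\Big\}=1+\frac{(N-M)^+}{M}+\frac{(M-N)^+}{J-M}$$

form a two-sided schedule. Hoeffding (1956) showed that, among sums of $J$ independent Bernoulli variables with a given mean, the binomial maximizes the expectation of every convex function. Moreover,

$$\mathrm E(B-M)^+=\mathrm E(M-B)^+=\frac{M(J-M)}{J}\,b(J,M).$$

Hence $\mathrm E\Phi\le1+b(J,M)$, and Lemma 1(b) gives the first inequality.

The ratios of $\mathrm P(B=M+1)$ and $\mathrm P(B=M-1)$ to $b(J,M)$ are $M/(M+1)$ and $(J-M)/(J-M+1)$. Both are at least $\frac12$, so $b(J,M)\le\frac12$. ∎

**Example 1.** (*The constant $2/3$ is attained.*) Take $M=1$ and two assets with $K=1$, unit rates, and $R(x)=x$. They are strictly indexable, and applying policy $[1]$ to both gives $\bar r=1$. Let $h$ equal $0$, $\frac23$, or $1$ according as zero, one, or two assets are in state 1. Then (2) gives $r^{\rm opt}\le\frac23$.

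**Example 2.** (*Indexability is not enough.*) Take $M=1$ and two assets with $K=2$, unit rates, and $R(x)=\mathbf 1(x=2)$. Here $u$ is nonincreasing, so the assets are indexable by Theorem 5 of Glazebrook *et al.* (2006). Policy $[2]$ gives $\bar r=1$. Let $h$ be symmetric, with $8h$ equal to $0,5,6,10,12,15$ at $(0,0),(1,0),(1,1),(2,0),(2,1),(2,2)$ respectively. Then (2) gives $r^{\rm opt}\le\frac58<\frac23$.

## 4. The squad system with idling: the constant $\gamma$

The hard case is $M=1$, where we need a schedule that gives every asset the fraction $\gamma$ of its relaxed reward. The requirement of equal fractions is that of fair contention resolution (Feige and Vondrák (2006)). We meet it with a last-come-first-served stack and carefully chosen admission probabilities.

Consider finitely many *letters* $i$, with loads $u_i\in(0,1)$ and odds $a_i=u_i/(1-u_i)$. A *word* is a possibly empty sequence of distinct letters. For a set $A$ of letters, put $u(A)=\sum_{i\in A}u_i$ and

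$$Z(A)=\sum_{\text{words }\sigma\text{ over }A}\ \prod_{i\in\sigma}a_i=\mathrm E\prod_{i\in A}(1+a_iT),$$

where $T$ is exponential with mean 1. This is the normalizing constant of a finite-source queue under processor sharing.

The function minimized in (1) is $\frac13(a^{-1}+4+9a+12a^2+6a^3)$. It is convex and exceeds 3. At $a=\frac14$ it has positive slope and value $355/96$. Thus $3<\tau<3.7$, and the minimizer is less than $\frac14$.

### 4.1. Two inequalities

**Lemma 2.** *Let $x=u(A)<1$. Then*

(i) $Z(A)\ge\tau x$;

(ii) *if $x\le\frac23$ then* $2Z(A)-1\ge(1+0.15x^3)\mathrm e^{2x}$.

*Proof.* Fix $x>0$ and $|A|$. Among nonnegative load vectors with sum $x$, choose a minimizer of $Z$ with the least number $k$ of positive coordinates.

Single out two positive coordinates, with sum $s$ and product $p$. Let $P=\prod(1+a_iT)$, taken over the other coordinates, and put $C_n=\mathrm E(T^nP)$. Then

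$$Z=C_0+\frac{C_1s+(C_2-2C_1)p}{1-s+p}.$$

For fixed $s$ this is monotone in $p\in[0,s^2/4]$, and its derivative has the sign of

$$\frac{C_2-2C_1}{C_1}-\frac s{1-s}. \tag{9}$$

If the two coordinates were unequal, $p$ would be an interior minimizer. Then $Z$ would be constant in $p$, and taking $p=0$ would reduce $k$. So all positive coordinates are equal. Let $a$ be their common odds, so that $x=ka/(1+a)$ and $s/(1-s)=2a/(1-a)$.

Suppose that $k\ge4$ and $a\le\frac14$. The first term of (9) is the mean of $n$ under the weights $(n+1)!\binom{k-2}{n}a^n$. The ratios of successive weights increase with $k$, so this mean is at least its value for $k=4$. Since $12a^2<1$, that value is

$$\frac{4a+12a^2}{1+4a+6a^2}>\frac{2a}{1-a}.$$

Merging the two coordinates would then decrease $Z$, a contradiction. As $k\ge5$ forces $a<\frac14$, either $k\le3$, or $k=4$ with $a>\frac14$ and hence $x>\frac45$.

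Write $Z_k$ for the value of $Z$ at $k$ equal loads with sum $x$. Since $Z_1=1+x/(1-x)\ge1+x/(1-x/2)^2=Z_2$, we may disregard $k=1$.

For (i), the case $k=3$ is the definition of $\tau$. For $k=2$ we use $2a^2\ge1.6a-0.32$ to obtain

$$Z_2/x=\tfrac12(a^{-1}+3+4a+2a^2)\ge1.34+\sqrt{5.6}>3.7.$$

For $k=4$ and $a>\frac14$ we have

$$Z_4/x\ge\tfrac14(a^{-1}+5+16a+36a^2)\ge\tfrac14(13+2.25)>3.7.$$

For (ii) only $k=2$ and $k=3$ need be considered, and

$$2Z_2-1=1+\sum_{n\ge1}\frac{4n}{2^n}x^n,\qquad 2Z_3-1=1+\sum_{n\ge1}\frac{6(n^2-n+1)}{3^n}x^n.$$

Both series agree with that of $(1+0.15x^3)\mathrm e^{2x}$ up to order 2. The next coefficients, rounded to four places, are as follows.

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|
| $2Z_2-1$ | 1.5000 | 1.0000 | 0.6250 | 0.3750 | 0.2188 | 0.1250 |
| $2Z_3-1$ | 1.5556 | 0.9630 | 0.5185 | 0.2551 | 0.1180 | 0.0521 |
| $(1+0.15x^3)\mathrm e^{2x}$ | 1.4833 | 0.9667 | 0.5667 | 0.2889 | 0.1254 | 0.0463 |

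For $n\ge8$, the ratio of coefficient $n+1$ to coefficient $n$ is at least $\frac13$ in the first two series and at most $2/(n-2)\le\frac13$ in the third. So the first series dominates the third term by term. The second exceeds the third by at least $x^3(0.072-0.094x)$, which is nonnegative for $x\le\frac23$. ∎

For disjoint sets $A$ and $B$ of letters, define

$$Z(A,B)=1+\{Z(A)-1\}+\{Z(B)-1\}+2\{Z(A)-1\}\{Z(B)-1\}.$$

**Lemma 3.** *Let $x=u(A)$ and $s=u(A)+u(B)$. If $1-x/2\le s<1$ then $Z(A,B)\ge\tau s$.*

*Proof.* If $x\ge\frac23$ then Lemma 2(i) gives $2Z(A)-1\ge\frac43\tau-1\ge\tau$. Since $Z(B)-1\ge u(B)$,

$$Z(A,B)=Z(A)+\{2Z(A)-1\}\{Z(B)-1\}\ge\tau s.$$

The same argument applies if $u(B)\ge\frac23$. Otherwise Lemma 2(ii) gives

$$2Z(A,B)-1=\{2Z(A)-1\}\{2Z(B)-1\}\ge(1+0.15x^3)\mathrm e^{2s},$$

and it suffices to show that the right-hand side is at least $7.4s-1$.

The function $(7.4s-1)\mathrm e^{-2s}$ decreases for $s\ge\frac23$, so we may take $s=1-x/2$. The claim becomes

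$$F(x):=(1+0.15x^3)\mathrm e^{2-x}+3.7x\ge6.4,\qquad 0\le x\le\tfrac23.$$

On this interval $F''(x)=\mathrm e^{2-x}(1+0.9x-0.9x^2+0.15x^3)>3$. Also $F(0.6)>6.4065$ and $|F'(0.6)|<0.171$. Hence $F(x)\ge6.4065-0.171^2/6>6.4$. ∎

### 4.2. A fair admission rule

An *admission rule* specifies $q_l(\sigma)\in[0,1]$ for each word $\sigma$ and letter $l\notin\sigma$. It defines a measure $\pi$ on words, and totals $s_l$, by

$$\pi(\varnothing)=1,\qquad \pi(\sigma l)=\pi(\sigma)\,a_l\,q_l(\sigma),\qquad s_l=\sum_{\sigma\not\ni l}\pi(\sigma l).$$

**Lemma 4.** *If the loads sum to 1 and $0<t<\tau$, there is an admission rule with $s_l=tu_l$ for every $l$.*

*Proof.* Give each letter a parameter $z_l\in[0,10]$ and a *weight* $w_l=(z_l-7)^+\in[0,3]$. Words of length at most 1 have *score* $c(\sigma)=0$. The score of a longer word is the larger of

- the greatest weight of a letter other than the first, and
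- twice the second greatest weight in the word, counting multiplicities.

Thus $0\le c\le6$. Put

$$q_l(\sigma)=\min\{1,(z_l-c(\sigma))^+\}.$$

Raising $z_l$ first makes $l$ easier to admit. Once $l$ is always admitted, raising $z_l$ further discourages the admission of other letters after it.

The totals $s_l$ are continuous in $z$. By Brouwer's theorem, the map that sends each $z_l$ to the projection of $z_l+tu_l-s_l$ onto $[0,10]$ has a fixed point. No coordinate of it is zero, because $z_l=0$ gives $s_l=0$. At this point, therefore, $s_l\le tu_l$ for all $l$, with equality whenever $z_l<10$. We suppose that $s_i<tu_i$ for some $i$, so that $w_i=3$, and derive a contradiction.

Let $Y_j$ be the measure of the words that omit $j$. If $w_j>0$ then $q_j\equiv1$ and $s_j=a_jY_j$. Hence

$$Y_j\le t(1-u_j)\quad\text{whenever } w_j>0,\qquad\text{and}\qquad Y_i<t(1-u_i). \tag{10}$$

Now let $z_l<10$, and let $\mathcal W$ be a set of words that contains both $\sigma$ and $\sigma l$ whenever $q_l(\sigma)>0$. Summing the inequalities $\pi(\sigma l)\le u_l\{\pi(\sigma)+\pi(\sigma l)\}$ over these $\sigma$ gives $s_l\le u_l\pi(\mathcal W)$. Therefore

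$$\pi(\mathcal W)\ge t. \tag{11}$$

*Step 1: every $z_l$ exceeds 3.* If $z_l\le3$ then $q_l(\sigma)=0$ whenever $i$ occurs in $\sigma$ after the first position. So (11) applies to the set $\mathcal W$ of words that omit $i$ or begin with it. Prefixing $i$ to a word cannot lower its score, whence $\pi(i\sigma)\le a_i\pi(\sigma)$. It follows that

$$t\le(1+a_i)Y_i=\frac{Y_i}{1-u_i},$$

contrary to (10).

Consequently, every letter is admitted with probability 1 after a word of score at most 2. Let $H=\{j:w_j>1\}$, which contains $i$, and let $B$ be its complement. A word has score at most 2 if all its letters after the first lie in $B$.

*Step 2: the case $|H|\ge3$.* Let $j$ have the least load in $H$, and put $A=H\setminus\{j\}$. Then $u_j\le u(A)/2$. Let $\alpha$ and $\beta$ range over the nonempty words over $A$ and $B$ respectively, and write $\alpha=\alpha_1\alpha'$ with $\alpha_1$ a single letter. The words

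$$\varnothing,\qquad\alpha,\qquad\beta,\qquad\beta\alpha,\qquad\alpha_1\beta\alpha'$$

are distinct and omit $j$. In building any of them, every admission probability is 1: letters of $A$ are always admitted, and letters of $B$ follow words of score at most 2. Their total measure is therefore $Z(A,B)$. Lemma 3 gives $Y_j\ge\tau(1-u_j)$, contrary to (10).

*Step 3: the case $|H|\le2$.* If all admission probabilities after words omitting $i$ were 1, then Lemma 2(i) would give $Y_i\ge\tau(1-u_i)$, contrary to (10). So $q_l(\sigma)<1$ for some $l$ and some word $\sigma$ omitting $i$.

By Step 1, $c(\sigma)>2$. Since $\sigma$ has at most one letter of weight greater than 1, we must have $H=\{i,j\}$ and $2<c(\sigma)=w_j\le3$. It follows that $z_l<4$.

Every word containing both $i$ and $j$ has score at least $2w_j>4$, so $l$ is never admitted after it. Apply (11) to the words that omit at least one of $i$ and $j$. Those omitting both have measure $Z(B)$ by Step 1. Using (10) and Lemma 2(i), we obtain

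$$t\le Y_i+Y_j-Z(B)<t(2-u_i-u_j)-t(1-u_i-u_j)=t.$$

This contradiction completes the proof. ∎

### 4.3. The bound and the extremal system

**Theorem 2.** *Suppose that idling is allowed and that every asset satisfies (4), as every squad asset does. Then, for all $J$ and $M$,*

$$r^{\rm opt}\ge\max\Big\{\gamma,\ \frac1{1+\mathrm e^{-M}M^M/M!}\Big\}\,\bar r.$$

*Proof.* After an arbitrarily small perturbation of an optimal relaxed solution, we may assume that $0<\bar u_j<1$ for all $j$ and that $\sum_j\bar u_j<M$. Add squad assets with zero rewards and loads in $(0,1)$ until the total load is $M$. Since idling is allowed, this does not change $r^{\rm opt}$. We apply Lemma 1(a) with several schedules, writing $N=|S|$.

*A schedule for all $M$.* Take $\kappa_j\equiv1$ and $\Phi=\max\{1,N/M\}$. Then $r^{\rm opt}\ge\sum_j\bar g_j/(1+\eta)$, where

$$\eta=\mathrm E(N-M)^+/M=\mathrm E(M-N)^+/M.$$

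A Bernoulli variable is smaller in the convex order than a Poisson variable with the same mean, and this order is preserved by independent sums. Hence $\eta\le\mathrm e^{-M}M^M/M!$, which proves the second bound. This quantity decreases with $M$ and is less than $0.225<1/\tau$ for $M\ge3$. It remains to obtain $\gamma$ for $M=1$ and $M=2$.

*The case $M=1$.* Apply Lemma 4 to the loads $\bar u_j$. Write $a^S=\prod_{j\in S}a_j$, so that $\mathrm P(S)=\mathrm P(\varnothing)a^S$, and define

$$\Phi(S)=\frac{\pi\{\text{orderings of }S\}}{a^S},\qquad \kappa_j(S)=\frac{\pi\{\text{orderings of }S\cup\{j\}\text{ that end in }j\}}{a^{S\cup\{j\}}}.$$

For nonempty $S$ we have $\sum_{j\in S}\kappa_j(S)=\Phi(S)$. For $j\notin S$ we have $\kappa_j(S)\le\Phi(S)$, because $q_j\le1$. So this is a schedule. Furthermore,

$$\mathrm E\Phi=\mathrm P(\varnothing)(1+t),\qquad \bar u_j\,\mathrm E\kappa_j=\mathrm E[\kappa_j;\,j\in S]=\mathrm P(\varnothing)\,t\bar u_j.$$

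Thus $\mathrm E\kappa_j/\mathrm E\Phi=t/(1+t)$ for every $j$. Now let $t\uparrow\tau$.

*The case $M=2$.* Let $\delta=\max_j\bar u_j$. If $\delta\ge0.1$, keep the largest Bernoulli variable and replace the others by Poisson variables. This gives

$$\eta\le2\mathrm e^{\delta-2}(1-\delta/2)^2\le1.805\,\mathrm e^{-1.9}<0.27<1/\tau,$$

so the first schedule suffices.

If $\delta<0.1$, put $N_j=|S\setminus\{j\}|$ and use the schedule

$$\kappa_j=1+\tfrac12\mathbf 1(N_j\ge3),\qquad \Phi=\max\{1,N/2\}+\tfrac14N\,\mathbf 1(N\ge4).$$

We have $\mathrm E[N;N\ge4]=\sum_k\bar u_k\mathrm P(N_k\ge3)\le2\mathrm P(N\ge3)$. Hence, for each $j$,

$$\mathrm E\Phi\le1+\eta+\tfrac12\mathrm P(N\ge3)=\mathrm E\kappa_j+\eta+\tfrac12\bar u_j\mathrm P(N_j=2).$$

By Barbour and Hall (1984), the total variation distance between a sum of independent Bernoulli variables and the Poisson law with the same mean is at most the largest success probability. The mean of $N_j$ lies in $(1.9,2)$, so $\mathrm P(N_j\ge3)\ge0.19$ and $\mathrm P(N_j=2)\le0.38$. Since $\eta\le2\mathrm e^{-2}<0.271$,

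$$\frac{\mathrm E\Phi}{\mathrm E\kappa_j}\le1+\frac{0.271+0.019}{1.095}<1.27<\frac1\gamma.\qquad∎$$

**Theorem 3.** *For every $\varepsilon>0$ there is a squad system with idling, with $M=1$ and four strictly indexable two-state assets, for which $0<r^{\rm opt}\le(1+3\varepsilon)\gamma\bar r$.*

*Proof.* Let $a$ be the minimizer in (1), and put

$$Z=1+3a+6a^2+6a^3,\qquad u_4=1-\frac{3a}{1+a},\qquad a_4=\frac{u_4}{1-u_4}.$$

All four assets have $K=1$ and $R(0)=0$. Three of them have $\nu(1)=1$, $\rho(0)=a$, and $R(1)=1$. The fourth has $\nu(1)=\varepsilon$, $\rho(0)=\varepsilon a_4$, and $R(1)=1+1/(a_4Z)$. Each has $g(0)=g(2)=0<g(1)$ and so is strictly indexable. Under policy $[1]$ the loads sum to 1, whence

$$\bar r\ge1+\frac{u_4}{a_4Z}=1+\frac{1-u_4}{Z}=1+\frac1\tau=\frac1\gamma.$$

Let $n$ count those of the first three assets that are in state 1. Define

$$D_0=1,\quad D_1=\frac{1+2a+2a^2}{Z},\quad D_2=\frac{1+a}Z,\quad D_3=\frac1Z,\quad D_4=0.$$

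Then $D_n\le1$ and $D_n=1/Z+(3-n)aD_{n+1}$ for $0\le n\le3$. Put $h=(D_1+\dots+D_n)\mathbf 1(x_4=0)$, and let $f$ be the indicator that an asset in state 1 is active.

Suppose that $x_4=0$. A move of the fourth asset cannot increase $h$. If $f=1$ then

$$f+Q_Ah\le1-D_n+(3-n)aD_{n+1}=1-1/Z.$$

If $f=0$ then $f+Q_Ah\le(3-n)aD_{n+1}\le1-1/Z$. When $x_4=1$ we have $f+Q_Ah\le1+3\varepsilon$. Under any balanced measure, therefore,

$$\mathrm Ef\le1+3\varepsilon-\mathrm P(x_4=0)/Z.$$

By flow balance, the fourth asset is active in state 1 with probability at most $a_4\mathrm P(x_4=0)$. So the mean reward exceeds $\mathrm Ef$ by at most $\mathrm P(x_4=0)/Z$, and $r^{\rm opt}\le1+3\varepsilon$. ∎

**Remarks 1.**

1. Theorems 2 and 3 show that $\gamma$ is the exact infimum for squad systems with idling. It remains so within the subclass of two-state assets. The assets in Theorem 3 and Example 1 are the smallest of Whittle's Ehrenfest projects.

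2. Three identical two-state assets, each with load $\frac13$ and $R(0)=0$, give the ratio $15/19=0.7894\ldots$ when $M=1$. This number is also the guarantee of Besbes *et al.* (2022) for static pricing in an Erlang loss system. It narrowly fails to be the answer here, where the extremal system needs unequal rewards and two time scales. Using $a=\frac14$ in the construction of Theorem 3 gives loads $(\frac15,\frac15,\frac15,\frac25)$ and the limiting bound $355/451$, which is within $10^{-6}$ of $\gamma$.

3. The schedules in Theorem 1 and for $M\ge2$ are explicit. That for $M=1$ comes from a fixed point, and we make no claim about the cost of computing it. The explicit choice $\kappa_j\equiv1$ gives $\mathrm e/(\mathrm e+1)=0.731\ldots$ when $M=1$.

## 5. The spinning plates problem

Attention never harms a plate, so the requirement to fill every place costs nothing in this family.

**Theorem 4.** *The bound of Theorem 2 holds for every system of strictly indexable plates without idling.*

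*Proof.* The plates satisfy (4), and allowing idling cannot reduce $\bar r$. By Theorem 2 it suffices to show that allowing idling does not increase $r^{\rm opt}$.

Let $\Lambda$ be the largest transition rate. Uniformize the process so that each step selects a plate at random and moves it with probability equal to its current rate divided by $\Lambda$. Under each action, the transition operator preserves the class of functions that are nonincreasing in every coordinate. The reward belongs to this class and does not depend on the action. By induction, every finite-horizon value function belongs to the class.

For such a function, making a passive plate active cannot reduce the expected value after one step. Each maximum in the value recursion is therefore attained with exactly $M$ active plates. The finite-horizon values with and without idling coincide, and so do the optimal average rewards. ∎

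**Example 3.** Take $M=1$ and five plates with $K=1$, $\nu(1)=1$, $\rho(0)=R(0)=\frac14$, and $R(1)=0$. They are strictly indexable, and policy $[1]$ gives $\bar r=1$. By (3), the average reward is unchanged if we instead pay 1 for activity in state 1, pay $\frac14$ for activity in state 0, and pay nothing for passivity. Let $h$ depend on the number of plates in state 1, with successive increments $(103,71,52,40,32)/180$. Applying (2) to these payments gives $r^{\rm opt}\le148/180=37/45$.

**Remark 2.** The worst-case ratio for strictly indexable plates thus lies between $0.7871$ and $0.8223$, and we have not determined it. The construction of Theorem 3 does not transfer, because a spare place can be used to hold a plate in its best state.

## References

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Camb. Phil. Soc.* **95**, 473–480.

Besbes, O., Elmachtoub, A. N. and Sun, Y. (2022). Static pricing: universal guarantees for reusable resources. *Operat. Res.* **70**, 1143–1152.

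Bonald, T. and Proutière, A. (2002). Insensitivity in processor-sharing networks. *Performance Evaluation* **49**, 193–209.

Feige, U. and Vondrák, J. (2006). Approximation algorithms for allocation problems: improving the factor of $1-1/e$. In *Proc. 47th IEEE Symp. Foundations of Computer Science*.

Gast, N., Gaujal, B. and Yan, C. (2020). Exponential convergence rate for the asymptotic optimality of Whittle index policy. arXiv:2012.09064.

Glazebrook, K. D., Kirkbride, C. and Ruiz-Hernandez, D. (2006). Spinning plates and squad systems: policies for bi-directional restless bandits. *Adv. Appl. Prob.* **38**, 95–115.

Guha, S., Munagala, K. and Shi, P. (2010). Approximation algorithms for restless bandit problems. *J. ACM* **58**, article 3.

Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* **27**, 713–721.

Hong, Y., Xie, Q., Chen, Y. and Wang, W. (2023). Restless bandits with average reward: breaking the uniform global attractor assumption. arXiv:2306.00196.

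Kameda, H. (1984). Realizable performance vectors of a finite-source queue. *Operat. Res.* **32**, 1358–1367.

Kelly, F. P. (1979). *Reversibility and Stochastic Networks*. John Wiley, Chichester.

Munagala, K. and Shi, P. (2008). The stochastic machine replenishment problem. In *Proc. 13th Conf. Integer Programming and Combinatorial Optimization*.

Papadigenopoulos, O., Caramanis, C. and Shakkottai, S. (2022). Non-stationary bandits under recharging payoffs: improved planning with sublinear regret. arXiv:2205.14790.

Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. John Wiley, New York.

Verloop, I. M. (2016). Asymptotically optimal priority policies for indexable and nonindexable restless bandits. *Ann. Appl. Prob.* **26**, 1947–1995.

Weber, R. R. and Weiss, G. (1990). On an index policy for restless bandits. *J. Appl. Prob.* **27**, 637–648.

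Whittle, P. (1988). Restless bandits: activity allocation in a changing world. *J. Appl. Prob.* Spec. Vol. **25A**, 287–298.

Yan, Q. (2011). Mechanism design via correlation gap. In *Proc. 22nd ACM–SIAM Symp. Discrete Algorithms*.
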